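# A traffic floor for periodic event-triggered distributed observers with slowly decaying thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the long-run traffic of the periodic event-triggered (PET) distributed observer of Zheng, Shi, Agarwal and Lim can be made small by slowing the decay of its thresholds. Let $\mu$ be the gain, $T$ the sampling period and $\gamma$ a decay rate. We show that the answer is negative on acyclic networks with strictly ordered, sufficiently small decay rates, a small period and nonresonant parameters. Unless it stops broadcasting, which a common inexact initialization excludes, a follower with $d$ neighbors broadcasts at a rate between about $0.472\mu d$ and $0.5\mu d$. The lower constant comes from the golden ratio. For a follower that listens only to the leader and knows its matrix, we trace this floor to periodic checking. With continuous checking and $\gamma\le\mu$, its inter-event times are chaotic, and its rate lies between $\gamma/2$ and $4\gamma$ for almost every initial error. For small parameters and a fixed generic initial error, the change between rates of order $\gamma$ and of order $\mu$ occurs at $T\asymp\gamma^2/\mu^3$. Two weaker results are proved for general graphs.

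## 1. Introduction

In cooperative output regulation, most followers cannot measure the leader. An adaptive distributed observer supplies them with estimates of its matrix and state (Cai, Lewis, Hu, & Huang, 2017). To save communication, a follower may broadcast only when its estimate differs from the copy held by its neighbors by more than $\iota e^{-\gamma t}$. Such thresholds were used for consensus by Seyboth, Dimarogonas, and Johansson (2013). In PET control, the comparison is made only at multiples of a period $T$ (Heemels, Donkers, & Teel, 2013).

Zheng, Shi, Agarwal, and Lim (2020) combined these ideas and established exponential convergence. Their Remark 9, supported by finite-horizon simulations, recommends a larger $\iota$ and a smaller $\gamma$ to lower the traffic. This raises a question: *how far can the traffic be lowered in this way?* The error has to shrink by a fixed factor only once every $1/\gamma$ seconds, so one might expect a broadcast rate of order $\gamma$.

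Work on decaying thresholds mainly bounds inter-event times from below. Wang, Shu, and Chen (2021) also examine how the inter-event steps of a PET observer depend on whether the threshold decays faster or slower than the error dynamics. Long-run patterns have been studied for scale-invariant triggers by Postoyan, Sanfelice, and Heemels (2023), Rajan and Tallapragada (2022), and Gleizer and Mazo (2022). The last work exhibits chaotic examples and computes average inter-event times of given systems through finite abstractions. These results do not cover thresholds that depend on time. To our knowledge, the question above has not been addressed.

The main difficulty is that, with a constant threshold and continuous checking, even one follower has a continuum of neutral oscillations. Its long-run traffic is therefore decided by two small effects: the decay of the threshold and the overshoot caused by sampling. We show that they act in opposite directions.

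The contributions are as follows.

- On acyclic graphs, with ordered and sufficiently small decay rates, a small period and nonresonant parameters, we locate the rate of every follower that keeps broadcasting. The bounds differ by about 6% in the limit and do not vanish with $\gamma$.
- For a single link with known leader matrix, continuous checking and $\gamma\le\mu$, we prove chaos and an almost-everywhere rate of order $\gamma$.
- For the same link with small parameters and a generic initial error, we find the order of the period that separates the two regimes.
- On general graphs, we prove aperiodicity under spectral and nonresonance conditions. For a known leader matrix and generic collinear initial errors, we also prove a floor on a long finite horizon.

Section 2 states the problem and Section 3 the results. Section 4 gives an example and Section 5 concludes. The main proofs are in the appendices.

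*Notations.* $\mathbb N=\{1,2,\dots\}$ and $\varphi=(1+\sqrt5)/2$. For $s>1$, put $s^*=s/(s-1)$. The map $s\mapsto s^*$ is a decreasing involution. Graph matrices act blockwise on stacked vectors.

## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

The leader, numbered $0$, obeys $\dot v=Sv$. There are $N$ followers. Put $a_{ij}=1$ if follower $i$ listens to agent $j\ne i$, and $a_{ij}=0$ otherwise. Let $d_i=\sum_{j=0}^Na_{ij}$ and $\mathcal H=\operatorname{diag}(d_i)-[a_{ij}]_{i,j\ge1}$.

We use the observer of Zheng et al. (2020) with equal gains, as in their simulations:
$$
\dot{\hat S}_i=\mu\sum_{j=0}^N a_{ij}(\bar S_j-\bar S_i),\qquad
\dot{\hat v}_i=\bar S_i\hat v_i+\mu\sum_{j=0}^N a_{ij}(\bar v_j-\bar v_i).\tag{1}
$$
Here $\bar S_0=S$ and $\bar v_0=v$. If $t'$ is the latest broadcast time of follower $i$, then $\bar S_i=\hat S_i(t')$ and $\bar v_i(t)=e^{\bar S_i(t-t')}\hat v_i(t')$. Follower $i$ broadcasts at time $0$, and at each $t\in T\mathbb N$ at which
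$$
\|\hat S_i-\bar S_i\|_F>\delta_{S,i}(t)\quad\text{or}\quad\|\hat v_i-\bar v_i\|>\delta_{v,i}(t).\tag{2}
$$
The thresholds are $\delta_{S,i}=\iota_{S,i}e^{-\gamma_{S,i}t}$ and $\delta_{v,i}=\iota_{v,i}e^{-\gamma_{v,i}t}$, with positive parameters. We call them *common* if they do not depend on $i$. We write $T=0$ for continuous checking, and assume $T>0$ unless stated otherwise.

**Problem 1.** Let $\mathcal N_i(t)$ count the broadcasts of follower $i$ in $[0,t]$. For slowly decaying thresholds, estimate
$$
\underline R_i=\liminf_{t\to\infty}\mathcal N_i(t)/t,\qquad \overline R_i=\limsup_{t\to\infty}\mathcal N_i(t)/t .
$$

**Remark 1.** Zheng et al. use common thresholds and list the two tests without a connective. We read their rule as (2), because their convergence proof uses both error bounds.

### 2.2. Preliminaries

*1) Assumptions*

Assumption 1 is in force throughout. Assumption 2 is invoked where needed.

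**Assumption 1.** $S$ is skew-symmetric, and every follower is reachable from the leader.

It follows that $-\mathcal H$ is Hurwitz (Cai et al., 2017).

**Assumption 2 (nonresonance).** The number $1/(\mu T)$ is not an algebraic integer. For each decay rate $\gamma$ in (2), $e^{\gamma T}$ is transcendental over $\mathbb Q(\mu T)$.

**Remark 2.** This excludes countably many values of $\mu T$, and then countably many decay rates. It holds whenever $\mu$, $T$ and the decay rates are rational and $1/(\mu T)\notin\mathbb N$, because $e$ is transcendental.

*2) Error dynamics*

Put $\epsilon=\mu T$ and
$$
\Sigma_i=\hat S_i-S,\quad \bar\Sigma_i=\bar S_i-S,\quad x_i=e^{-St}(\hat v_i-v),\quad \bar x_i=e^{-St}(\bar v_i-v).
$$
With $\Delta_i=e^{-St}\bar\Sigma_ie^{St}$, the equations between broadcasts are
$$
\begin{aligned}
\dot\Sigma&=-\mu\mathcal H\bar\Sigma,&\dot{\bar\Sigma}&=0,\\
\dot x_i&=-\mu(\mathcal H\bar x)_i+\Delta_i(x_i+v(0)),&\dot{\bar x}_i&=\Delta_i(\bar x_i+v(0)).
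\end{aligned}\tag{3}
$$
A broadcast resets $(\bar\Sigma_i,\bar x_i)$ to $(\Sigma_i,x_i)$. Since $e^{St}$ is orthogonal, (2) tests $\|\Sigma_i-\bar\Sigma_i\|_F$ and $\|x_i-\bar x_i\|$.

The first lemma is a version, with explicit rates, of the convergence theorem of Zheng et al.

**Lemma 1.** *Suppose that the thresholds are common, $\gamma_v\le\gamma_S$, and $I-\epsilon\mathcal H$ has spectral radius less than $e^{-\gamma_ST}$. Then $\Sigma,\bar\Sigma=O(\delta_S)$ and $x,\bar x=O(\delta_v)$. This remains true if inputs of order $\delta_S$ and $\delta_v$ are added to $\dot\Sigma$ and $\dot x$, respectively.*

*Proof.* Let unmarked values be taken just after a check, and let $+$ mark values just before the next one. Then
$$
\Sigma^+=\Sigma-\epsilon\mathcal H\bar\Sigma,\qquad\bar\Sigma^+=\bar\Sigma.\tag{4}
$$
Choose a norm with $\varrho=\|I-\epsilon\mathcal H\|<e^{-\gamma_ST}$. By (2), $\|\Sigma^+\|\le\varrho\|\Sigma\|+O(\delta_S)$, which proves the first estimate. Gronwall's inequality now gives
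$$
x^+=x-\epsilon\mathcal H\bar x+O(\beta),\qquad\bar x^+=\bar x+O(\beta),\tag{5}
$$
where $\beta=\|\bar\Sigma\|(1+\|x\|+\|\bar x\|)$. Hence $\|x^+\|\le(\varrho+o(1))\|x\|+O(\delta_v)$, which proves the second. The added inputs preserve both norm inequalities. ∎

**Lemma 2.** *Let Assumption 2 hold, and suppose that $\bar\Sigma,\bar x\to0$ and that some initial estimate is inexact. Then there are infinitely many broadcasts. If all followers have the same initial estimates, each follower broadcasts infinitely often.*

*Proof.* Fix the realized schedule. By (4), $\bar\Sigma(t)=Q_t(\epsilon)\Sigma(0)$, where $Q_t$ is a matrix of integer polynomials with $Q_t(0)=I$. Its determinant and its row sums have constant term $1$. None vanishes at $\epsilon$, since $1/\epsilon$ would then be a root of a monic integer polynomial.

Thus, if $\Sigma(0)\neq0$, then $\bar\Sigma$ never vanishes. With equal initial estimates, no $\bar\Sigma_i$ vanishes. A nonzero held value cannot tend to zero without further updates. If $\Sigma(0)=0$, then all $\Delta_i$ vanish and the same argument applies to $\bar x$. ∎

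*3) The single link*

By a *single link* we mean a follower that listens only to the leader and has $\hat S_i(0)=S$. Only its second test can fire. Drop the indices $i$ and $v$, let $t_k$ be the broadcast times, and put
$$
g=\gamma/\mu,\qquad s_k=\mu(t_{k+1}-t_k),\qquad y_k=\|x(t_k)\|/\delta(t_k),
$$
$$
G(s)=se^{gs},\qquad K(s)=|s-1|e^{gs}.
$$
On $[t_k,t_{k+1}]$ we have $x(t)=(1-\mu(t-t_k))x(t_k)$. Therefore
$$
s_k=\min\{s\in\epsilon\mathbb N:G(s)y_k>1\},\qquad y_{k+1}=K(s_k)y_k.\tag{6}
$$
Broadcasts stop if $y_k=0$.

Define the increasing function $w(y)$ by $y=we^{-g/w}$ and $w(0)=0$. For $T=0$, the recursion becomes
$$
s_k=1/w(y_k),\qquad y_{k+1}=f(y_k),\qquad f(y)=|w(y)-1|.\tag{7}
$$
We have
$$
w=y+g-h(w),\qquad h(w)=we^{-g/w}-w+g.\tag{8}
$$
The function $h$ decreases from $h(0)=g$ to $0$. It satisfies $h(w)\le g^2/(2w)$ and $h(w)=g^2/(2w)+O(g^3/w^2)$.

**Lemma 3.** *Let $g<1/3$, and let $p$ solve $w(p)=1-p$. Then $g<(1-g)/2<p<1/2$. On $[0,p)$,*
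$$
f^2(y)=|y-D(y)|,\qquad D(y)=h(w(y))-h(w(f(y))),
$$
*where $D$ is decreasing and $0<D<g$. Every $f^2$-orbit in $[0,p)$ enters $[0,g]$ and stays there. For $T=0$, any orbit that meets $[0,p)$ has $\overline R\le4\gamma$.*

*Proof.* The bounds on $p$ follow from $p<w(p)<p+g$. For $y<p$ we have $f(y)=1-w(y)>p$. Applying (8) twice gives $w(f(y))=1-y+D(y)$. The properties of $D$ follow from those of $h$.

Thus $f^2(y)\le\max\{y-D(y),g\}$, which gives entry and invariance. If $0<y_k\le g$, then $gs_ke^{gs_k}\ge1$, so $gs_k>1/2$. Eventually every second interval is therefore longer than $1/(2\gamma)$. ∎

**Lemma 4.** *If $\kappa>0$, $s,s'\ge1+\epsilon+\kappa$ and $s'<s^*+\epsilon$, then $s+s'<2+\epsilon+\kappa+1/\kappa$.*

*Proof.* Put $A=s-1$ and $B=s'-1-\epsilon$. Then $AB<1$. Expand $(A-\kappa)(B-\kappa)\ge0$. ∎

## 3. Main results

### 3.1. The traffic floor under periodic checking

Write $\mu_i=\mu d_i$.

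**Theorem 1.** *There is a positive function $g_0$ with the following property. Let Assumption 2 hold, let the graph be acyclic, and suppose that every follower $i$ satisfies:*

1. *$\mu_iT\le1/10$;*
2. *$\gamma_{v,i}<\gamma_{S,i}\le\mu_i\,g_0(\mu_iT)$;*
3. *$\gamma_{S,i}<\gamma_{S,j}$ and $\gamma_{v,i}<\gamma_{v,j}$ for each follower $j$ to which $i$ listens.*

*Then all estimation errors converge exponentially. For all initial estimates and all threshold amplitudes, each follower that broadcasts infinitely often satisfies*
$$
\frac{2\mu_i}{2+\sqrt5+7\mu_iT}\ \le\ \underline R_i\ \le\ \overline R_i\ \le\ \frac{\mu_i+\gamma_{S,i}}2 .\tag{9}
$$
*If all followers start from the same inexact pair of estimates, (9) holds for every follower.*

*Proof.* See Appendix A. ∎

**Remark 3.** A follower that listens only to the leader forms a network by itself, for which condition 3 is empty. Theorem 1 therefore covers such a follower in any graph, with the original common thresholds, provided that conditions 1 and 2 and Assumption 2 hold for it. Its rate satisfies (9) for every inexact initial estimate.

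**Remark 4.** Since $2/(2+\sqrt5)=0.4721\ldots$, the rate is close to $\mu_i/2$. The proof shows why. Short and long intervals alternate. A short interval below $\varphi/\mu_i$ cannot become shorter, because of the sampling grid. It also cannot keep its length forever, because the errors would then follow an irrational rotation that avoids an open arc.

### 3.2. Traffic under continuous checking

**Theorem 2.** *Consider a single link with $T=0$ and $0<g\le1$.*

1. *Every orbit of $f$ enters the invariant interval $[0,1]$. There $f$ is uniformly expanding and has a unique absolutely continuous invariant probability, which is ergodic.*
2. *For almost every $y_0>0$, $\underline R=\overline R=r(g)\gamma$, where $r(g)$ depends only on $g$ and $1/2<r(g)\le4$.*
3. *$r(g)\to2r(1)$ as $g\to0$.*

*Proof.* See Appendix B. ∎

**Remark 5.** By (7), $s_k$ and $y_k$ determine each other. The inter-event times are thus chaotic, in the sense of an ergodic density with a positive Lyapunov exponent. For $T>0$, by contrast, (6) is a piecewise translation of $\ln y$ and has no expansion. Maps of that type were studied by Boshernitzan and Kornfeld (1995).

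### 3.3. The critical sampling period

We first give an explicit condition for high traffic. It needs no arithmetic assumption.

**Proposition 1.** *Consider a single link. Let $m\in\epsilon\mathbb N$, $\kappa=m-1-\epsilon>0$ and $\alpha=1-1/m$. Suppose that*
$$
g^2\le2\alpha\epsilon\big((1-\alpha)^2-\alpha-2g\big).\tag{10}
$$
*Then $[\alpha,1/G(m-\epsilon)]$ is invariant under (6). Every orbit that enters it has*
$$
\underline R\ge\frac{2\mu}{2+\epsilon+\kappa+1/\kappa}.
$$

**Theorem 3.** *Consider a single link, and fix $y_0>0$ with $a=\operatorname{dist}(y_0,\mathbb Z)\in(0,1/2)$. There is $c>0$, depending only on $y_0$, such that for $0<\epsilon,g\le c$:*

1. *if $T\le c\,\gamma^2/\mu^3$, then $\overline R\le4\gamma$;*
2. *if $T\ge(4/a)\,\gamma^2/\mu^3$, then $\underline R\ge a\mu/2$.*

*Proof.* Both results are proved in Appendix C. ∎

**Remark 6.** The long-run rate need not decrease when $\gamma$ decreases. Fix $y_0$ as above and a small nonresonant $\epsilon$. At $g=\sqrt{\epsilon/c}$, the rate is at most $4\mu\sqrt{\epsilon/c}$. For all sufficiently small nonresonant $g$, it exceeds $0.4\mu$ by Theorem 1. The ratio is unbounded as $\epsilon\to0$.

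### 3.4. General graphs

**Theorem 4.** *Let the thresholds be common.*

1. *Let Assumption 2 and the hypotheses of Lemma 1 hold, and let some initial estimate be inexact. Then the sequence of sets of followers that broadcast at $T,2T,\dots$ is not eventually periodic.*
2. *Suppose that $\hat S_i(0)=S$ and $x_i(0)=\iota_v\eta_i\mathbf e$ for all $i$, where $\mathbf e$ is a unit vector and $\eta_i\in\mathbb R\setminus\mathbb Z$. Put $g=\gamma_v/\mu$. There are $c,C>0$, depending only on $\mathcal H$ and $\eta$, with the following property. If $0<\epsilon,g\le c$, each follower broadcasts in every interval of length $C/\mu$ contained in $[0,\,c/(\mu(\epsilon+g^2))]$.*

*Proof.* See Appendix D. ∎

**Remark 7.** All results concern the noise-free model. Part 2 shows that the low rate of Theorem 3 cannot appear before a time of order $\mu/\gamma^2$. By then the threshold is extremely small, so this saving may be invisible in an implementation.

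## 4. Example

We take $\mu=3$, $T=0.01$, $\iota_v=2$ and $v(0)=(0.9,-0.5)$ from the simulations of Zheng et al. Consider a single link with $\hat v(0)=0$, so that $y_0=0.5147\ldots$. Let $0<\gamma\le0.09$. The figures below are proved bounds and use no simulation.

### 4.1. Periodic checking

Here $\epsilon=0.03$ and $g\le0.03$. Choose $m=1.5$, so that $\alpha=1/3$ and $\kappa=0.47$. The right side of (10) exceeds $0.001$, while $g^2\le0.0009$. The invariant interval contains $[1/3,0.65]$, and hence $y_0$. Proposition 1 gives at least $1.29$ broadcasts per second, however small $\gamma$ is.

### 4.2. Continuous checking

We have $y_0>1/2>p$ and $w(y_0)<1$, so $y_1<p$. Lemma 3 gives $\overline R\le4\gamma$. At $\gamma=0.03$, this is $0.12$ broadcasts per second. Checking every $10$ ms therefore multiplies the long-run traffic by more than ten. At $\gamma=0.003$, the factor exceeds one hundred.

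## 5. Conclusions

Under the hypotheses of Theorem 1, the long-run traffic of the PET observer is set by its gain and in-degrees, almost independently of the thresholds. On a single link, the floor is caused by periodic checking, and the critical period has order $\gamma^2/\mu^3$.

We have not determined the best lower constant in (9). A long-run floor also remains open for graphs with cycles, for downstream followers with common thresholds, and for an unknown leader matrix with $\gamma_v\ge\gamma_S$.

## Appendix A. Proof of Theorem 1

Fix $0<\epsilon\le1/10$ with $1\notin\epsilon\mathbb N$, and call the elements of $\epsilon\mathbb N$ grid points. Let $s_-<1<s_+$ be the grid points adjacent to $1$. Put $\ell=s_+^*+\epsilon$ and $\mathcal M=\epsilon\mathbb N\cap(1,\varphi]$. For $m\in\mathcal M$, let $n=n(m)$ be the largest grid point strictly below $m^*$.

Choose $g_0(\epsilon)\in(0,1/50]$ so that, for $0\le g\le g_0$ and all $m\in\mathcal M$,
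$$
G(s_-)e^{g\epsilon}<1,\tag{A.1}
$$
$$
(m-\epsilon)(1+\epsilon(m-1))e^{2g\ell}<m,\tag{A.2}
$$
$$
G(n)<m^*,\qquad G(m)<n^*.\tag{A.3}
$$
This is possible because these finitely many strict inequalities hold at $g=0$. In particular, (A.2) then reads $(m-1)(m-\epsilon)<1$, which follows from $m\le\varphi$.

A *complete orbit* is a sequence $(y_k,s_k)_{k\in\mathbb Z}$, with $y_k$ positive and bounded and $s_k\in\epsilon\mathbb N$, such that
$$
G(s_k-\epsilon)y_k\le1\le G(s_k)y_k,\qquad y_{k+1}=K(s_k)y_k.\tag{A.4}
$$

**Lemma 5.** *Let $0<g\le g_0$, and let $e^{g\epsilon}$ be transcendental over $\mathbb Q(\epsilon)$. For every complete orbit and every $m\in\mathcal M$:*

*(a) $s_k>1$ and $s_{k+1}<s_k^*+\epsilon$ for all $k$;*

*(b) $s_k\ge m$ implies $s_{k+2}\ge m$;*

*(c) it is impossible that $s_k=m$ for all even $k$.*

*Proof.* (a) If $s_k>1$, then $y_{k+1}\le K(s_k)/G(s_k-\epsilon)\le e^{g\epsilon}$. By (A.1), $s_{k+1}>1$. Hence, if some $s_k<1$, all earlier terms are below $1$. For these terms, $K(s_j)\le e^{-(1-g)\epsilon}$. This makes $y_j$ unbounded as $j\to-\infty$, a contradiction.

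It now follows from (A.4) that
$$
y_{k+1}\ge K(s_k)/G(s_k)=1/s_k^*.\tag{A.5}
$$
Thus $s_{k+1}-\epsilon<G(s_{k+1}-\epsilon)\le s_k^*$. In particular, all $s_k$ are less than $\ell$.

(b) We have $y_{k+1}\ge1-1/m$ and $(s_{k+1}-\epsilon)y_{k+1}\le1$. Therefore
$$
y_{k+2}=e^{gs_{k+1}}\big[(s_{k+1}-\epsilon)-(1-\epsilon)\big]y_{k+1}\le e^{g\ell}\,\frac{1+\epsilon(m-1)}m .
$$
Since $m<\ell$, (A.2) gives $G(m-\epsilon)y_{k+2}<1$. Hence $s_{k+2}\ge m$.

(c) Suppose that $s_k=m$ for all even $k$. Put
$$
b_j=y_{2j+1},\qquad n_j=s_{2j+1},\qquad\lambda(s)=K(m)K(s),\qquad b=1/G(n).
$$
By (A.4), (A.5) and (a),
$$
b_{j+1}=\lambda(n_j)b_j,\qquad b_j\ge1/m^*,\qquad1<n_j\le n+\epsilon.
$$
Moreover, $b_j<b$ forces $n_j=n+\epsilon$, and $b_j>b$ forces $n_j\le n$.

A nonempty product of values of $K$ at grid points is a nonzero element of $\mathbb Q(\epsilon)$ times a positive integer power of $e^{g\epsilon}$. It cannot equal $1$. The $b_j$ are thus distinct, and after a shift we may assume that $b_j\ne b$ for $j\ge0$.

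By (A.3),
$$
\lambda(n)b=\frac{G(m)}{m^*n^*}<\frac1{m^*}<b.\tag{A.6}
$$
So $\lambda(n)<1$. Also $\lambda(n+\epsilon)>(m-1)(m^*-1)=1$. Since $\lambda$ increases on $(1,\infty)$, $b_j>b$ implies $b_{j+1}\le\lambda(n)b_j$. Hence some $b_j$ with $j\ge0$ is below $b$. By (A.6), it belongs to
$$
J=(\lambda(n)b,\ \lambda(n+\epsilon)b].
$$

Note that $n-\epsilon\ge\varphi^2-2\epsilon>1$, and that $\ln\lambda$ is concave on $(1,\infty)$. If $b_j\in J$ and $n_j\le n-\epsilon$, then
$$
b_{j+1}\le\lambda(n-\epsilon)\lambda(n+\epsilon)b\le\lambda(n)^2b<1/m^*,
$$
which is impossible. Within $J$, the sequence is therefore multiplied by $\lambda(n+\epsilon)$ below $b$ and by $\lambda(n)$ above $b$.

In logarithmic coordinates, this rule is a rotation of the circle obtained by joining the endpoints of $J$. It has no periodic point, since no product of the multipliers equals $1$. Its forward orbits are thus dense. Some $b_j$ then lies in $(\lambda(n)b,1/m^*)$, a contradiction. ∎

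*Proof of Theorem 1.*

*Step 1. Reduction to one follower.* Apply Lemma 1 to one follower at a time, in topological order, with $\mathcal H$ replaced by $d_i$ and the neighbors' errors treated as inputs. Its spectral condition holds because $\gamma_{S,i}<\mu_i$. By condition 3, we obtain $\Sigma_i,\bar\Sigma_i=O(\delta_{S,i})$ and $x_i,\bar x_i=O(\delta_{v,i})$. This proves convergence. The last assertion of the theorem will follow from (9) and Lemma 2.

Fix a follower with infinitely many broadcast times $t_k$. From now on, use the time $\mu_it$, and put $\epsilon=\mu_iT$ and $s_k=\mu_i(t_{k+1}-t_k)$. Assumption 2 gives $1\notin\epsilon\mathbb N$.

The follower has two channels $(z,\bar z,\delta)$, namely $(\Sigma_i,\bar\Sigma_i,\delta_{S,i})$ and $(x_i,\bar x_i,\delta_{v,i})$. By (3) and the strict inequalities in conditions 2 and 3, each satisfies
$$
z'=-\bar z+o(\delta),\qquad\bar z'=o(\delta)\tag{A.7}
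$$
between broadcasts. Give each channel its own $g=\gamma/\mu_i$, $G$, $K$ and $y_k=\|z(t_k)\|/\delta(t_k)$. The $y_k$ are bounded.

For elapsed times $s\le s_k$ in any bounded range, the tested error divided by the threshold is $G(s)y_k+o(1)$. Along indices with bounded $s_k$,
$$
y_{k+1}=K(s_k)y_k+o(1).\tag{A.8}
$$

*Step 2. The intervals are bounded.* Put $Y_k=y_k^S+y_k^v$. We claim that $\liminf Y_k>0$. Otherwise, take a subsequence along which $Y_{k+1}\to0$, the same channel fires at $t_{k+1}$, and $s_k$ is either bounded or tends to infinity.

In the bounded case, (A.8) gives $y_{k+1}\ge|s_k-1|/s_k-o(1)$ for that channel. This is impossible because $1$ is not a grid point.

In the other case, take a grid point $L\in[5,6]$. The test did not fire at the checks lying $\epsilon$ and $L+\epsilon$ before the broadcast. Between them, $z-\bar z$ changes by $-L\bar z(t_{k+1}^-)+o(\delta)$. Hence, for large $k$,
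$$
\|\bar z(t_{k+1}^-)\|\le\big(\tfrac25e^{7g}+o(1)\big)\delta(t_{k+1})\le\tfrac12\delta(t_{k+1}).
$$
Since the test fires at $t_{k+1}$, we get $y_{k+1}>1/2$, again a contradiction.

The claim follows. For a sufficiently large fixed grid point $s$, one channel then has $G(s)y_k\ge2$ for each large $k$. Thus the $s_k$ are bounded.

*Step 3. Only one test remains active.* Put $q_k=y_k^v/Y_k$ and $\vartheta=e^{-(\gamma_{S,i}-\gamma_{v,i})T}<1$. By (A.8),
$$
q_{k+1}\le\Phi(q_k)+o(1),\qquad\Phi(q)=\frac{\vartheta q}{\vartheta q+1-q}.
$$
The function $\Phi$ is continuous and increasing, with $\Phi(q)<q$ on $(0,1)$. If $q_k\not\to1$, there is $q^\circ\in(0,1)$ with $q_k\le q^\circ$ infinitely often, and hence for all large $k$. Taking upper limits then gives $q_k\to0$.

In either case, $y_k\to0$ in one channel, and its test eventually never fires. In the other channel, $y_k$ is eventually bounded away from zero. Every limit of its shifts $(y_{k+l},s_{k+l})$, as $l\to\infty$, is a complete orbit.

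*Step 4. The lower bound.* The $s_k$ take finitely many values. By compactness, any block that occurs infinitely often occurs in a complete orbit. Parts (a) and (b) of Lemma 5 therefore hold for all large $k$.

Let $\bar m=\max\mathcal M$. Along each parity of $k$, the sequence $\min\{s_k,\bar m\}$ is eventually nondecreasing, hence eventually constant. A constant below $\bar m$ would produce a complete orbit that violates (c). Thus $s_k\ge\bar m>\varphi-\epsilon$ for all large $k$.

Apply Lemma 4 with $\kappa=\varphi-1-2\epsilon$. Since $1/\kappa\le\varphi+8\epsilon$ for $\epsilon\le1/10$, it gives
$$
s_k+s_{k+1}<2+\sqrt5+7\epsilon .
$$
This proves the lower bound in (9).

*Step 5. The upper bound.* By (A.8) and $\ln(s-1)\le s-2$,
$$
\ln y_{k+1}-\ln y_k\le(1+g)s_k-2+o(1).
$$
Since $\ln y_k$ is eventually bounded, the averages of $s_k$ have lower limit at least $2/(1+g)$. As $g\le\gamma_{S,i}/\mu_i$, the upper bound follows. ∎

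## Appendix B. Proof of Theorem 2

The next lemma uses the methods of Lasota and Yorke (1973) and Li and Yorke (1978); see Rychlik (1983) for unbounded derivatives. We include a proof because we need a uniform bound.

Extend densities on $(0,1]$ by zero, and let $V$ denote variation on $(0,\infty)$. Then $\sup\rho\le V(\rho)$.

**Lemma 6.** *Let $\Psi:[0,1]\to[-1,1]$ be continuous, and $C^2$ on $(0,1]$. Suppose that $\chi=1/\Psi'$ satisfies $0<\chi\le\theta<1$, $\chi(0^+)=0$ and $|\chi'|\le M\in L^1$. Then $F=|\Psi|$ has a unique invariant probability density $\rho$. It is ergodic, and $V(\rho)$ is bounded in terms of $\theta$ and $M$. Time averages of an integrable function converge to its $\rho$-mean Lebesgue-almost everywhere.*

*Proof.* Let $\sigma$ be a probability density of bounded variation. Its image under $\Psi$ is $\psi=(\chi\sigma)\circ\Psi^{-1}$, extended by zero. Since $\chi(0^+)=0$, the variation of $\psi$ on $\mathbb R$ equals $V(\chi\sigma)$. The image of $\sigma$ under $F$ is $\mathcal P\sigma(y)=\psi(y)+\psi(-y)$.

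Choose $L>0$ with $\int(M-L)_+\le(1-\theta)/2$. Then
$$
V(\mathcal P\sigma)\le\theta V(\sigma)+\int M\sigma\le\tfrac{1+\theta}2V(\sigma)+L.
$$
The operator $\mathcal P$ is an $L^1$ contraction, and every density can be approximated by densities of bounded variation. Hence the Cesàro averages of any density approach the set of densities with $V\le1+2L/(1-\theta)$. This set is compact in $L^1$ by Helly's theorem. The averages therefore have a limit point in it, which is invariant.

Let $E=F^{-1}E$ have positive Lebesgue measure. Starting from $1_E/|E|$, we obtain a density of bounded variation that vanishes almost everywhere outside $E$. Thus $E$ contains an interval, up to a null set.

The images of this interval grow by a factor at least $1/\theta$ until one contains the zero of $\Psi$. The next image contains a right neighborhood of $0$. Since $F$ sends null sets to null sets, $E$ contains almost all of that neighborhood. Consequently, $E$ and its complement cannot both have positive measure.

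This gives ergodicity. The set on which time averages converge to the $\rho$-mean is invariant and has positive measure by Birkhoff's theorem. It therefore has full Lebesgue measure, which also gives uniqueness. ∎

*Proof of Theorem 2.*

*Step 1. Existence of the rate.* Put $u=g/w(y)$. Then $ue^u=g/y$ and $u(y_k)=\gamma(t_{k+1}-t_k)$. Differentiation gives
$$
\chi_g(y):=\frac1{w'(y)}=(1+u)e^{-u},\qquad\chi_g'(y)=\frac{u^3}{g(1+u)}.\tag{B.1}
$$
So $\chi_g$ increases from $0$, and $\chi_g(1)<1$.

By (8), $w(1)<2$, so $[0,1]$ is invariant. Also $f(y)<y$ for $y\ge1$. An orbit that stayed above $1$ would converge to a fixed point in $[1,\infty)$, and there is none. Lemma 6 with $\Psi=w-1$ now proves part 1. Denote the invariant measure by $d\nu=\rho\,dy$.

Since $u\le\max\{1,\ln(g/y)\}$, the mean $\bar u=\int u\,d\nu$ is finite. Preimages of null sets under $f$ are null. Hence $\gamma t_k/k\to\bar u$ for almost every $y_0>0$, and $r(g)=1/\bar u$.

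*Step 2. Bounds on the rate.* On $\{\rho>0\}$, put $Z=|f'|(\rho\circ f)/\rho$. Since $f$ is at most two-to-one, $\int Z\,d\nu\le2$. The density is bounded, so $\ln\rho\in L^1(\nu)$. Invariance and two applications of Jensen's inequality give the usual entropy bound
$$
\bar u-\ln(1+\bar u)\le\int\ln|f'|\,d\nu=\int\ln Z\,d\nu\le\ln2.
$$
As $2-\ln3>\ln2$, we obtain $\bar u<2$, that is, $r(g)>1/2$.

For $g<1/3$, Lemma 3 gives $r(g)\le4$. For $g\ge1/3$ and $y\le1$, we have $ue^u\ge1/3>e^{1/4}/4$. Thus $u>1/4$, and again $r(g)\le4$.

*Step 3. The limit $g\to0$.* Let $\omega$ denote the function $w$ for $g=1$, so that $w(g\eta)=g\omega(\eta)$. For $g<1/3$ and $\eta\in[0,1]$, put $\tilde y=1-g\omega(\eta)$. Then $\tilde y>p>1/3$. By Lemma 3, $F_g(\eta)=f^2(g\eta)/g$ maps $[0,1]$ into itself. It equals $|\Psi_g|$, where
$$
\Psi_g(\eta)=\frac{1-w(\tilde y)}g=\omega(\eta)-1+\frac{h(w(\tilde y))}g .
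$$
The last term is $O(g)$. Hence $F_g\to|\omega-1|$ uniformly, and the limit is the map (7) for $g=1$.

We have $1/\Psi_g'=\chi_1(\eta)\chi_g(\tilde y)\le\chi_1(1)<1$. Its derivative is $\chi_1'(\eta)\chi_g(\tilde y)-g\chi_g'(\tilde y)$. Since $u(\tilde y)<1$, (B.1) bounds its modulus by $\chi_1'+1$. Lemma 6 thus gives invariant densities $\sigma_g$ for $F_g$ with uniformly bounded variation.

Every $L^1$ limit point of $\sigma_g$ is invariant for $|\omega-1|$, as is seen by testing against continuous functions. By uniqueness, $\sigma_g$ converges to the invariant density $\rho_1$ of that map. This compactness argument is standard; compare Keller (1982).

One step of $F_g$ consists of two broadcasts. The densities are uniformly bounded and $1/\omega$ is integrable, so
$$
\frac2{r(g)}=\int_0^1\Big(\frac1{\omega(\eta)}+\frac g{w(\tilde y)}\Big)\sigma_g\,d\eta\ \longrightarrow\ \int_0^1\frac{\rho_1}\omega\,d\eta=\frac1{r(1)}.\qquad∎
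$$

## Appendix C. Proofs of Proposition 1 and Theorem 3

Write $w=w(y_k)$. By (6), $s_k=1/w+\zeta$ with $0<\zeta\le\epsilon$. Therefore
$$
y_{k+1}=e^{g\zeta}\,|1-w+\zeta w|.\tag{C.1}
$$

*Proof of Proposition 1.* Condition (10) forces $m<\varphi$, $\epsilon<1$ and $gm<1$.

Let $\alpha\le y_k\le1/G(m-\epsilon)$. Then $s_k\ge m$, so $y_{k+1}>1/s_k^*\ge\alpha$. It also follows that $s_{k+1}<s_k^*+\epsilon$. Since $s_k>1$, the expression inside the modulus in (C.1) is positive, and
$$
y_{k+1}\le e^{g\epsilon}\big(1-(1-\epsilon)w(\alpha)\big).
$$
By (8), $\alpha+g-g^2/(2\alpha)\le w(\alpha)\le\alpha+g$. Hence
$$
1-(1-\epsilon)w(\alpha)\le1-\alpha-g+\frac{g^2}{2\alpha}+\epsilon(\alpha+g).
$$
On the other hand,
$$
\frac{e^{-g\epsilon}}{G(m-\epsilon)}\ge(1-gm)\Big(\frac1m+\frac\epsilon{m^2}\Big)\ge1-\alpha-g+\epsilon(1-\alpha)^2-g\epsilon .
$$
Condition (10) now gives $y_{k+1}\le1/G(m-\epsilon)$. This proves invariance, and Lemma 4 gives the rate. ∎

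*Proof of Theorem 3.* By (C.1) and (8), uniformly for bounded $y_k$,
$$
y_{k+1}=f(y_k)+O(\epsilon)=|y_k-1|+O(\epsilon+g).\tag{C.2}
$$
There is thus a fixed index $k_0$ such that $y_{k_0}\to a$ as $\epsilon,g\to0$.

*Step 1. Small periods.* Fix $b\in(a,1/2)$. For small $c$, we have $y_{k_0}\le b<p$, $f\ge1/2$ on $[0,b]$, and $w'\le2$ on $[1/4,\infty)$. Hence (C.2) gives $y_{k+2}=f^2(y_k)+O(\epsilon)$ for $0<y_k\le b$.

On $[0,b]$, for some $c_1>0$ and all small $g$,
$$
D\ge D(b)=\frac{g^2}2\Big(\frac1b-\frac1{1-b}\Big)+O(g^3)\ge c_1g^2.
$$
If $\epsilon\le cg^2$ and $c$ is small, Lemma 3 yields
$$
y_{k+2}\le\max\{y_k-c_1g^2/2,\ 6g/5\}\le b.
$$
Either broadcasts stop, or eventually every second $y_k$ is at most $6g/5$. For those indices, $gs_ke^{gs_k}\ge5/6>e^{1/2}/2$, so $gs_k>1/2$. In both cases, $\overline R\le4\gamma$.

*Step 2. Large periods.* Choose a grid point $m$ within $\epsilon$ of $1/(1-a/2)$. As $\epsilon,g\to0$, we have $\alpha\to a/2$, and $(1-\alpha)^2-\alpha-2g$ tends to a limit greater than $5/16$. For small $c$, the right side of (10) is therefore at least $a\epsilon/4$, which is at least $g^2$ by hypothesis.

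The invariant interval tends to $[a/2,1-a/2]$, so it contains $y_{k_0}$ for small $c$. The bound of Proposition 1, divided by $\mu$, tends to $a(1-a/2)>a/2$. ∎

## Appendix D. Proof of Theorem 4

*Step 1. Aperiodicity.* As in Gleizer and Mazo (2022), we associate a matrix with a periodic pattern. Suppose that the schedule eventually has period $P$. Composing (4) with the resets over one period gives a matrix $W$, acting on $(\Sigma,\bar\Sigma)$, with entries in $\mathbb Z[\epsilon]$.

The moduli of its eigenvalues are algebraic over $\mathbb Q(\epsilon)$. By Assumption 2, $B=e^{\gamma PT}W$ has no eigenvalue on the unit circle, for $\gamma\in\{\gamma_S,\gamma_v\}$. Every bounded solution of $z_{j+1}=Bz_j+o(1)$ therefore tends to zero. To see this, sum the recursion forward on the stable subspace and backward on the unstable one.

By Lemma 1, this applies to $e^{\gamma_St}(\Sigma,\bar\Sigma)$, sampled once per period. Hence $\Sigma,\bar\Sigma=o(\delta_S)$. In (5) we then have $\beta=o(\delta_v)$, so the same argument gives $x,\bar x=o(\delta_v)$. By (4) and (5), neither test fires at large times. This contradicts Lemma 2.

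*Step 2. The finite-horizon floor.* All errors remain multiples of $\mathbf e$. Write $x_i=\xi_i\delta_v\mathbf e$ and $\bar x_i=\bar\xi_i\delta_v\mathbf e$. In the time $\tau=\mu t$, between broadcasts,
$$
\xi'=g\xi-\mathcal H\bar\xi,\qquad\bar\xi'=g\bar\xi.\tag{D.1}
$$
Just after a check, $|\xi_i-\bar\xi_i|\le1$ for all $i$. At the next check,
$$
\xi^+=e^{g\epsilon}\big((I-\epsilon\mathcal H)\xi+\epsilon\mathcal H(\xi-\bar\xi)\big).
$$
Since $-\mathcal H$ is Hurwitz, there are a fixed norm and $c'>0$ with $\|I-\epsilon\mathcal H\|\le1-c'\epsilon$ for small $\epsilon$. For small $c$, the vectors $\xi$ and $\bar\xi$ are thus bounded in terms of $\mathcal H$ and $\eta$ alone.

It follows that $|\xi_i'-\bar\xi_i'|\le C_1$ between broadcasts. The jumps of $\bar\xi_i$ are therefore at least $1/C_1$ apart, and their sizes lie in $(1,1+C_1\epsilon]$.

The vector $\bar\xi+g\mathcal H^{-1}\xi$ has the same jumps as $\bar\xi$. Between jumps, its derivative is $g^2\mathcal H^{-1}\xi$. Consequently,
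$$
\operatorname{dist}(\bar\xi_i(\tau)-\eta_i,\mathbb Z)\le C_2\big(g+(\epsilon+g^2)\tau\big).
$$
For small $c$, this gives $|\bar\xi_i|\ge\frac12\operatorname{dist}(\eta_i,\mathbb Z)$ on the stated horizon.

Suppose that follower $i$ is silent on a subinterval of $\tau$-length $L$. There $\bar\xi_i$ has constant sign. Integrating $\bar\xi=\mathcal H^{-1}(g\xi-\xi')$ gives
$$
\tfrac12L\operatorname{dist}(\eta_i,\mathbb Z)\le C_3(1+gL).
$$
For small $g$, this bounds $L$ by a constant depending only on $\mathcal H$ and $\eta$. ∎
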